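# Shortcuts fall short: Lower Bounds for Parallel Shortest-Paths with Random Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far precomputed shortcuts can accelerate parallel single-source shortest-path computations with independent random edge weights uniformly distributed in $[0,1]$. On graphs with maximum degree $d$ and diameter at most $L$, Meyer's bucket algorithm needs $\mathcal O(dL\log n)$ phases of edge relaxations on average. We allow unlimited preprocessing that sees the weights, but not the source, and adds $n^{1+\sigma}$ shortcuts, $0<\sigma<1$. Let $L\ge C\log n$ and $\log^C n\le dL\le n^c$ for suitable constants $C,c>0$. Then some directed graphs still require $\Omega(dL/\log^2 n)$ phases. For undirected graphs we prove a lower bound of $(dL)^{\gamma-\varepsilon}$ for any fixed $\varepsilon>0$, where $\gamma=\max\{\frac12,\frac{1-\sigma}{1+\sigma}\}$. We also construct shortcuts which show that the optimal exponent is exactly $1/2$ for $\sigma>1/2$, and $1-\Theta(\sigma)$ in general. On power law graphs of logarithmic diameter, such shortcuts cannot guarantee poly-logarithmic time.

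## 1 Introduction

In the *single-source shortest-path problem* (SSSP) we are given a graph $G=(V,E)$ with $n$ nodes, $m$ edges and nonnegative edge weights $c(e)$, and we want the exact distances $\mathrm{dist}(s,v)$ from a source $s$. We consider the *average case*: $G$ is an arbitrary simple graph, and the weights are independent and uniform in $[0,1]$. An undirected edge has a single weight. In directed graphs, "degree" means in-degree. Let $\mathcal L$ be the largest finite distance in $G$, and let $V_{>d}$ be the set of nodes of degree more than $d$.

Bucket-based parallel algorithms work in *phases*, each of which relaxes some set of edges simultaneously. A distance value advances by one edge per phase. The standard remedy is to add *shortcuts*, i.e., new edges $(u,v)$ of weight $\mathrm{dist}(u,v)$. A set of shortcuts is also known as an exact hopset.

Let $\mathrm{hop}_W(G)$ be the least $t$ for which some set of at most $W$ shortcuts gives every reachable pair a shortest path of at most $t$ edges. The set may depend on all weights, so $\mathrm{hop}_W(G)$ is a random variable. An algorithm that picks $W$ shortcuts before it learns the source, and then relaxes edges and shortcuts, needs $\mathrm{hop}_W(G)$ phases for some source, however many processors it has. Relaxing everything in every phase attains this number. All our results concern this model. They are not lower bounds for arbitrary PRAM programs, and our upper bounds count phases only, not preprocessing or work.

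### 1.1 Previous Work.

Meyer [16] solves SSSP with linear average-case work (plus the running time) in
$$\mathcal O\big(\log n\cdot\min_d\{d\cdot\mathbf E[\mathcal L]+|V_{>d}|\}\big)$$
phases on average. For power law graphs with exponent $\beta>2$ and logarithmic diameter this is $\tilde{\mathcal O}(n^{1/\beta})$, where $\tilde{\mathcal O}$ hides poly-logarithmic factors in $n$. He asks whether poly-logarithmic time and $\mathcal O(n\log n+m)$ work are possible on Web-like graphs. Shortcuts had already been combined with buckets by Meyer and Sanders [17].

Shortcuts also underlie the worst-case algorithms with nearly linear work. For polynomially bounded integer weights these take $n^{1/2+o(1)}$ time [7, 18], and less on denser graphs [2, 12].

Hesse [11] gave directed graphs whose polynomial diameter survives $n^{2-\varepsilon}$ shortcuts. Stronger bounds for small budgets followed [6, 10, 13, 15], including bounds for undirected graphs. These constructions do not answer our question. The directed ones have polynomial $\mathcal L$ under random weights and do not exhibit the factor $d$. The undirected ones need prescribed weights to keep designated paths shortest. The graphs of Abboud, Bodwin and Pettie [1] tolerate small relative errors. However, imitating a prescribed weight by a path of $q$ random edges leaves an error of order $\sqrt q$, whereas our exponents require an error of $q^\varepsilon$.

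### 1.2 New Results.

For maximum degree $d$, diameter at most $L$, and $W=n^{1+\sigma}$, we obtain the following bounds on $\mathrm{hop}_W$. We assume $L\ge C\log n$ and $\log^Cn\le dL\le n^c$, where $C$ and $c$ depend on $\sigma$ and $\varepsilon$. The lower bounds are stated for $d\ge17$.

| Graphs | Budget | Some graphs need | All graphs admit |
|---|---|---|---|
| directed | $0<\sigma<1$ | $\Omega(dL/\log^2n)$ | $\mathcal O(dL)$ |
| undirected | $1/2<\sigma<1$ | $(dL)^{1/2-\varepsilon}$ | $\tilde{\mathcal O}((dL)^{1/2})$ |
| undirected | $1/k<\sigma\le1/2$, $k\in\mathbb N$ | $(dL)^{\max\{\frac12,\frac{1-\sigma}{1+\sigma}\}-\varepsilon}$ | $\tilde{\mathcal O}((dL)^{1-1/k})$ |

In this range, the term $d\mathcal L$ of [16] is therefore optimal for directed graphs up to logarithmic factors, even with almost quadratically many shortcuts. For undirected graphs it can be reduced to its square root, but to no smaller power. An almost linear budget does not reduce the exponent at all.

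For every $\beta>2$ we obtain power law graphs of logarithmic diameter that need $n^{\Omega(1)}$ phases. Hence, if "Web-like" is defined by these two properties, Meyer's question has a negative answer in our model. With $\Theta(n\log n)$ shortcuts, his exponent $1/\beta$ improves to $\frac1{2\beta-2}$ for directed graphs and to $\frac1{4\beta-4}$ for undirected graphs. Both exponents are asymptotically optimal as $\beta\to\infty$.

The main ingredient is a bounded-degree graph of length about $h$ and polynomial size whose random end-to-end distance fluctuates by only $\tilde{\mathcal O}(h^\varepsilon)$. We use it twice, once in place of single edges and once as a factor in a graph product.

Section 2 fixes notation. Section 3 contains the lower bounds and Section 4 the upper bounds. Power law graphs are treated in Section 5.

## 2 Preliminaries

Logarithms are binary, and *whp* means with probability $1-o(1)$ as $n\to\infty$. Paths are simple, whereas walks need not be. Almost surely all shortest paths are unique; we call them *geodesics*. A path is *$\delta$-light* if each of its edges has weight at most $\delta$. We write $|F|$ for the number of nodes and edges of a graph $F$.

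A graph of *length* $h$ has layers $0,\dots,h$, and its edges join consecutive layers. It is *thin* if each node has at most two neighbors in each adjacent layer. A traversal of an edge is *forward* if the layer increases and *backward* otherwise.

We start with the usual path counting, as in [16, 17].

**Lemma 1** *Fix $d\ge1$. Whp every path with $\ell\ge3\log n$ edges that avoids $V_{>d}$ has weight more than $\ell/(6d)$.*

**Proof:** There are at most $nd^\ell$ such paths. Each violates the bound with probability at most $(\ell/(6d))^\ell/\ell!\le(2d)^{-\ell}$. Sum over $\ell$. $\square$

If we join all pairs of $V_{>d}$ by shortcuts, a geodesic can jump from its first to its last node in this set. Thus, whp,
$$\mathrm{hop}_W(G)=\mathcal O(d\mathcal L+\log n)\qquad\text{for }W\ge|V_{>d}|^2.\tag{1}$$

## 3 Graphs that Resist Shortcuts

### 3.1 Trading Diameter for Degree.

We first reduce our task to bounded-degree graphs with another weight distribution. Let $C_0$ be a sufficiently large absolute constant, let $d\ge17$ and $L\ge C_0\log n$, and put
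$$\tau:=C_0\log n/d .$$
Let $F$ be a simple graph, undirected or acyclic, with at most 16 edges at each node and $|F|\cdot dL\le n$. We define an $n$-node graph $G(F)$.

Put $w:=\lfloor(d-1)/16\rfloor+1$, so that $w\ge\max\{2,d/16\}$. Replace each edge $(u,v)$ of $F$ by a *cable*: a complete graph on $u$, $v$ and $w-2$ new nodes. In the directed case, omit the cable's edges into $u$ and out of $v$. The *weight* of a cable is the distance from $u$ to $v$ within it. Cable weights are independent and identically distributed. We call the graph built so far the *core*.

Attach a path of $\lfloor L/4\rfloor$ edges to each core node. These paths end in distinct leaves of a balanced binary tree that takes up all remaining nodes. In the directed case, the paths and the tree have edges in both directions. Then $G(F)$ has maximum degree at most $d$, and every node reaches every other node within $L$ edges. In particular, $\mathcal L\le L$.

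**Lemma 2** *Whp all cables have weight at most $\tau$, and the following holds. If $F$ has a path from $u$ to $v$ with fewer than $L/(10\tau)$ edges, then the geodesic from $u$ to $v$ in $G(F)$ stays in the core.*

**Proof:** Uniform weights are dominated by exponential weights of mean one. With the latter, the largest distance from a given node of a complete graph on $w$ nodes is a sum of independent exponentials with rates $i(w-i)$, $1\le i<w$ [14]. Hence a cable weight $Z$ satisfies
$$\mathbf E[e^{wZ/4}]\le\prod_{i=1}^{w-1}\Big(1-\frac{w}{4i(w-i)}\Big)^{-1}\le\exp\Big(\sum_{i=1}^{w-1}\frac1i\Big)\le ew .$$
So $\mathrm P[Z>\tau]\le ew\cdot e^{-w\tau/4}\le n^{-2}$.

By Hoeffding's inequality, whp each attached path has weight at least $L/20$ in each direction. A path between core nodes that leaves the core uses two of them and weighs at least $L/10$. The given path of $F$ provides a lighter route. $\square$

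### 3.2 The Frame.

The next graph combines Behrend's convexity argument [3] with Hesse's alternation product [11]. Sharing coordinates among the factors of that product is an idea of [15]. In addition, we need to control walks that move backward.

Let $k\ge2$ and $D\ge1$ be integers, and let $r\ge2$ be a power of two. The *positions* are the elements of $\mathbb Z_{3Dr}^{\,k}\times\mathbb Z_{3Dkr^2}$. Their number is
$$\Lambda:=(3Dr)^k\cdot3Dkr^2 .$$
There is a *main node* $(i,p)$ for each position $p$ and each $0\le i\le Dk$. For $1\le i\le Dk$, let $j\in\{1,\dots,k\}$ satisfy $j\equiv i\pmod k$. For each *letter* $a\in\{0,\dots,r-1\}$, a *letter edge* of coordinate $j$ leads from $(i-1,p)$ to $(i,\;p+a\,e_j+a^2e_{k+1})$.

To reduce the degrees, let the $r$ letter edges out of a main node start at the leaves of a complete binary out-tree rooted at that node. Treat incoming letter edges symmetrically. The result is the *frame*. It is thin, has length $h:=Dk(2\log r+1)$, and has at most $\Lambda r$ nodes per layer. We will always have $r^k\le n$, so $k\le\log n$ and $h\le3D\log n$.

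Given a *direction* $\alpha\in\{0,\dots,r-1\}^k$, a letter edge of coordinate $j$ is *wrong* if its letter differs from $\alpha_j$. A *line* is a forward path from the first to the last layer that has no wrong edge for some $\alpha$. There are $\Lambda r^k$ lines. Any $k$ consecutive letter edges of a line determine it.

**Lemma 3** *Consider a walk from the start to the end of a line with direction $\alpha$. If it makes $b$ backward moves, then at most $(k+1)\,b\min\{r^2,D\}$ of its forward moves use wrong edges. In particular, if $b=0$, then the walk is the line.*

**Proof:** Contract the trees. This leaves $b_0\le b$ backward moves and $Dk+b_0$ forward moves. If $b_0\ge D$, then $Dk+b_0\le(k+1)b_0$ and we are done. So let $b_0<D$.

Let move $t$ have sign $s_t=\pm1$, coordinate $j_t$, and letter $a_t$. The signs of each coordinate add up to $D$, and the walk has the same displacement as the line. Therefore
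$$\sum_{t:\,j_t=j}s_t(a_t-\alpha_j)\equiv0\pmod{3Dr},\qquad\sum_ts_t(a_t^2-\alpha_{j_t}^2)\equiv0\pmod{3Dkr^2}.$$
Each sum is smaller in absolute value than its modulus, so it vanishes. Since $(a-\alpha)^2=(a^2-\alpha^2)-2\alpha(a-\alpha)$, we obtain
$$\sum_ts_t(a_t-\alpha_{j_t})^2=0 .$$
A wrong forward move contributes at least $1$, and a backward move at least $-r^2$. Hence there are at most $b_0r^2$ wrong forward moves. For $b_0\ge1$ their number is also at most $Dk+b_0\le(k+1)b_0D$. $\square$

Our graphs will contain *links*. These are two-terminal subgraphs that overlap only in terminals, each labeled with a letter edge of the frame. A geodesic *realizes* a line if the links it crosses are labeled, in order, with exactly the letter edges of that line.

**Lemma 4** *If every line is realized by a geodesic of $G$, then $\mathrm{hop}_W(G)\ge D$ for all $W<\Lambda r^k$.*

**Proof:** Fix one such geodesic per line. A shortcut *serves* a line if it spans a subpath of that geodesic which crosses at least $k$ links. This subpath is the unique geodesic between the ends of the shortcut, and it determines the line. So each shortcut serves at most one line, and some line is not served.

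A shortest path with $t$ edges and shortcuts between the ends of that line's geodesic cuts the geodesic into $t$ subpaths. Each subpath crosses at most $k-1$ links. Each of the $t-1$ cut points is interior to at most one link. Thus $t(k-1)+t-1\ge Dk$, which gives $t\ge D$. $\square$

### 3.3 Directed Graphs.

**Theorem 1** *For each $0<\sigma<1$ there is $c>0$ such that the following holds for large $n$. If $d\ge17$, $L\ge C_0\log n$ and $dL\le n^c$, then there is a strongly connected $n$-node digraph with maximum degree at most $d$ and unweighted diameter at most $L$ for which whp $\mathrm{hop}_{n^{1+\sigma}}=\Omega(dL/\log^2n)$.*

**Proof:** Put $T:=dL$ and $D:=\lfloor T/(40C_0\log^2n)\rfloor$. We may assume $D\ge1$. Fix $k\ge2$ with $(2k+2)/(k+3)>1+\sigma$, and let $r$ be the largest power of two with $r^{k+3}T^{k+4}\le n$. For small $c$, the frame has at least $r^{2k+2}>n^{1+\sigma}$ lines.

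Let $F$ be the frame, oriented forward. Then $|F|\cdot T=\mathcal O(r^{k+3}T^{k+3})\le n$, so $G(F)$ is defined. Its links are the cables of the letter edges. We have $h\le3D\log n<L/(10\tau)$. By Lemmas 2 and 3, whp the geodesic between the ends of each line realizes that line. Lemma 4 completes the proof. $\square$

### 3.4 Quiet Graphs.

In an undirected frame, one backward move may admit many wrong edges, and a path can use this freedom to collect small weights. We have to suppress the fluctuations that make this profitable.

We use a hierarchical lattice, cf. [9]. Minima over disjoint copies are known to tame fluctuations in exponentially growing graphs [5]. We need polynomial size, which we get by tuning the number of copies to the lower tail at each level.

**Lemma 5** *Fix $\varepsilon>0$. For every distribution on $[0,1]$ and every $\log n\le h\le n$ there are a number $\lambda\in[0,1]$ and a thin series-parallel graph $Q$ of size $h^{\mathcal O(1)}$ and length $h'$, $h\le h'=\mathcal O(h)$, whose two terminals form its first and last layer, with the following property. For independent edge weights from the given distribution, with probability at least $1-n^{-5}$,*

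*(a) some forward path between the terminals has weight at most $\lambda h'+\nu$;*

*(b) every forward path with $\ell$ edges has weight at least $\lambda\ell-\nu$.*

*Here $1\le\nu=\mathcal O(h^\varepsilon\log n)$, and all hidden constants depend only on $\varepsilon$.*

**Proof:** Fix an integer $a\ge2$ with $a^\varepsilon\ge4$, and put
$$K:=\ln(2a),\quad A:=2+4K,\quad\bar g:=\lceil\log(8KA^a)\rceil,\quad s_i:=4^i\bar g .$$
To *bundle* $2^g$ two-terminal graphs means to join their first terminals by a complete binary tree of depth $g$, and their last terminals by its mirror image.

Let $Q_0$ be a single edge. We obtain $Q_{i+1}$ by bundling $2^{g_i}$ chains, each consisting of $a$ copies of $Q_i$ in series. The lengths satisfy $h_{i+1}=ah_i+2g_i$. Let $X_i$ be the distance between the terminals of $Q_i$. As $Q_i$ is series-parallel, all paths from the first to the last terminal are forward.

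We choose $g_i\le\bar g$ and numbers $\mu_i\ge0$ such that
$$\mathrm P[X_i>\mu_i]\le\frac1{2a},\qquad\mathbf E\big[e^{(\mu_i-X_i)/s_i}\big]\le A,\qquad\mu_{i+1}\le a\mu_i+2g_i.\tag{2}$$
We start with $\mu_0:=1$.

*The inductive step.* Let $\Psi$ be the distribution function of a sum of $a$ independent copies of $X_i$. By (2),
$$\Psi(a\mu_i)\ge1/2\qquad\text{and}\qquad\Psi(a\mu_i-x)\le A^ae^{-x/s_i}.$$
Let $y$ maximize the upper semicontinuous function $\Psi(y)e^{-y/(2s_i)}$ on $[0,a\mu_i]$. Then
$$\Psi(y-x)\le\Psi(y)\,e^{-x/(2s_i)}\qquad\text{for all }x\ge0 .$$
Comparing $y$ with $a\mu_i$ gives
$$\Psi(y)^2\ge\tfrac14e^{-(a\mu_i-y)/s_i}\ge\tfrac14A^{-a}\,\Psi(y),$$
so $\Psi(y)\ge A^{-a}/4$. Choose $g_i$ with $K\le2^{g_i}\Psi(y)<2K$. Then $1\le g_i\le\bar g$.

The smallest weight $M$ among the $2^{g_i}$ chains satisfies
$$\mathrm P[M>y]\le e^{-K}=\frac1{2a}\qquad\text{and}\qquad\mathrm P[M\le y-x]\le2Ke^{-x/(2s_i)} .$$
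Integrating the second bound yields $\mathbf E[e^{(y-M)/(4s_i)}]\le1+2K$. Moreover, $M\le X_{i+1}\le M+2g_i$ and $e^{2g_i/(4s_i)}<2$. Hence $\mu_{i+1}:=y+2g_i$ satisfies (2).

*The graph $Q$.* Let $t$ be minimal with $h_t\ge h$. Then $a^{t-1}<h$, so $s_t=\mathcal O(h^\varepsilon)$. Each level multiplies length and size by at most a constant. We obtain $Q$ by bundling $2^g$ copies of $Q_t$, where $3\log n\le2^g<6\log n$.

Put $\lambda:=\mu_t/h_t$. By induction $\mu_i\le h_i$, so $\lambda\le1$. With probability at least $1-n^{-6}$, some copy has $X_t\le\mu_t$. This proves (a).

For (b), note that $\mu_t\le a^{t-i}(\mu_i+2\bar g)$ and $h_t\ge a^{t-i}h_i$. Therefore $\mu_i\ge\lambda h_i-2\bar g$. Apply Markov's inequality to (2) and take a union bound over the $n^{\mathcal O(1)}$ copies. With probability at least $1-n^{-6}$, crossing any copy of any $Q_i$ then costs at least $\lambda h_i-\mathcal O(s_i\log n)$.

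Split a forward path into maximal completely crossed copies and single tree edges. A copy that is used but not crossed has an end of the path in its interior, so there are at most two such copies per level. Each of them directly contributes at most $a$ crossed copies and $2\bar g$ tree edges. The final bundling contributes at most one crossed copy and $2g$ tree edges. A tree edge weighs at least $\lambda-1$. So the total deficit against $\lambda\ell$ is $\mathcal O(\sum_{i\le t}s_i\log n)=\mathcal O(h^\varepsilon\log n)$. $\square$

### 3.5 Undirected Graphs.

**Theorem 2** *Let $0<\sigma<1$, $\varepsilon>0$, and $\gamma:=\max\{\frac12,\frac{1-\sigma}{1+\sigma}\}$. There are $c,C>0$ such that the following holds for large $n$. If $d\ge17$, $L\ge C_0\log n$ and $\log^Cn\le dL\le n^c$, then there is an undirected $n$-node graph with maximum degree at most $d$ and unweighted diameter at most $L$ for which whp $\mathrm{hop}_{n^{1+\sigma}}\ge(dL)^{\gamma-\varepsilon}$.*

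**Proof:** *Parameters.* Assume $\varepsilon<1/4$. Put $T:=dL$ and $D:=\lceil T^{\gamma-\varepsilon}\rceil$. Since $1+\min\{\frac{2\sigma}{1-\sigma},1\}=1/\gamma$ and $\gamma<1$, we can fix $\vartheta>\sigma/(1-\sigma)$ with
$$(\gamma-\varepsilon)(1+\min\{2\vartheta,1\})\le1-\varepsilon .$$
Let $r$ be the power of two with $D^\vartheta\le r<2D^\vartheta$. Put $\kappa:=\min\{r^2,D\}$ and $q:=\lceil\kappa T^{\varepsilon/2}\rceil$. Then $D\kappa=\mathcal O(T^{1-\varepsilon})$.

As $\vartheta/(1+\vartheta)>\sigma$, we can fix $\eta>0$ with $(1-2\eta)(1+\frac\vartheta{1+\vartheta})>1+\sigma$. Let $k$ be maximal with $(3Dr)^k\le n^{1-\eta}$. For small $c$ we have $k\ge2$ and $(3Dr)^k\ge n^{1-2\eta}$. Since $r=(3Dr)^{\vartheta/(1+\vartheta)-o(1)}$, the frame has more than $n^{1+\sigma}$ lines.

*Wires.* We measure weights in units of $\tau$ and truncate cable weights at $1$. By Lemma 2, whp the truncation changes nothing. Apply Lemma 5 to this distribution, with length $q$ and exponent $\varepsilon/10$. We call the resulting graph a *wire*.

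With probability at least $1-n^{-5}$, the distance between the terminals of a wire lies in a fixed interval $[\mu,\mu+2\nu]$, where $\nu=\mathcal O(T^{\varepsilon/10}\log n)$. By Lemma 1, whp it is also at least $q/(6d\tau)$. Hence
$$\mu\ge\frac q{6C_0\log n}-2\nu.\tag{3}$$
Clamp the distance to this interval and write it as $\mu+2\nu Y$ with $Y\in[0,1]$.

*The product.* Apply Lemma 5 again with exponent $\varepsilon/10$, now to the distribution of $Y$ and the length $h$ of the frame. This gives a graph $Q$ of length $h'$ with parameters $\lambda'$ and $\nu'=\mathcal O(T^{\varepsilon/10}\log n)$. Extend the frame and its lines to length $h'$ by appending a path to each node of the last layer. Lemmas 3 and 4 are unaffected.

The nodes of the *product* are the pairs of a frame node and a node of $Q$ in the same layer. Two pairs are adjacent if they are adjacent in both components. Replace every product edge by a wire, and call the result $F$.

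The product has degree at most 8, so $F$ has degree at most 16. For small $c$,
$$|F|\cdot T\le(3Dr)^k\,T^{\mathcal O(1)}\le n .$$
Our graph is $G(F)$. Its links are the wires above letter edges. Whp no wire is affected by clamping. So we may work in the product, with independent edge weights $\mu+2\nu Y$.

Call a forward path of the frame *straight* if it has no wrong edge for some direction. It is determined by its ends and that direction, so there are at most $n^3$ straight paths. The part of the product above a straight path is a copy of the corresponding layers of $Q$. Consequently, whp the values $Y$ satisfy Lemma 5(b) above every straight path and Lemma 5(a) above every line.

*Geodesics follow lines.* Fix a line, and let $u,v$ be the product nodes above its ends. By (a), some path from $u$ to $v$ has weight at most
$$\mu h'+2\nu(\lambda'h'+\nu').\tag{4}$$
Consider a path from $u$ to $v$ with $b\ge1$ backward moves. It has $h'+2b$ edges and projects to a walk in the frame. Delete its backward moves and its wrong forward moves. By Lemma 3, the number $R$ of deleted edges satisfies $1\le R\le(k+2)b\kappa$.

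At most $R+1$ pieces remain. They lie above straight paths and have at least $h'-R$ edges in total. By (b), the path weighs at least
$$\mu(h'+2b)+2\nu\big(\lambda'(h'-R)-(R+1)\nu'\big).$$
This exceeds (4) by at least
$$2b\mu-8R\nu\nu'\ \ge\ 2b\,\big(\mu-4(k+2)\kappa\nu\nu'\big).$$
For large $C$, (3) gives $\mu=\Omega(\kappa T^{\varepsilon/2}/\log n)$, whereas $(k+2)\kappa\nu\nu'=\mathcal O(\kappa T^{\varepsilon/5}\log^3n)$. So the excess is positive. Thus the shortest path from $u$ to $v$ has no backward move, and by Lemma 3 it lies above the line.

Finally, $F$ connects $u$ and $v$ by $\mathcal O(hq)=\mathcal O(T^{1-\varepsilon/2}\log n)<L/(10\tau)$ edges. By Lemma 2, their geodesic in $G(F)$ stays in the core and therefore realizes the line. Lemma 4 completes the proof. $\square$

## 4 Matching Shortcuts for Undirected Graphs

With unit weights, the lines of the undirected frame are unique shortest paths, and Lemma 4 excludes more than a logarithmic gain. We now show that random weights do permit a polynomial gain, so the loss in Theorem 2 is real.

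### 4.1 Following a Nearby Tree.

Let $G$ be undirected and connected, and let $\mathcal T_z$ be the shortest-path tree of $z$. We need an auxiliary coalescence property of geodesics; see [8] for coalescence in the planar lattice. The proof is a perturbation argument in the spirit of the gap lemmas of [4].

**Lemma 6** *Fix $0<\delta\le1$. Whp, for all nodes $z,u,v$, the geodesic from $u$ to $v$ splits into $\mathcal O((1+\mathrm{dist}(z,u)/\delta)\log^2n)$ pieces, each of which is a single edge, a $\delta$-light path, or a path in $\mathcal T_z$.*

**Proof:** Put $\eta:=\delta/(1+4\ln n)$, $\xi:=\eta/12$, and $J:=\lceil6\log n\rceil$. For the analysis, *mark* each edge $e$ independently with probability $\min\{1,\exp((c(e)-\delta)/\eta)\}$. All edges heavier than $\delta$ are marked. Whp all marked edges are heavier than $\eta$.

The marked edges cut the geodesic $P=\langle v_0=u,\dots,v_\ell=v\rangle$ into $\delta$-light *blocks*, numbered $0,1,\dots$ along $P$. Let $Y(i)$ be the distance from $z$ to $v_i$ without using edges of $P$, minus the weight of $\langle v_0,\dots,v_i\rangle$. Let $M_b$ be the minimum of $Y$ on block $b$. A block is a *record* if its value $M_b$ is finite and smaller than all earlier values.

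*Records are well spaced.* We claim that whp, for all $z,u,v$, no interval of length $\xi$ contains more than $J$ record values.

Fix $z,u,v$ and an index $b^*$. Let $\mathcal A$ be the event that all marked edges are heavier than $\eta$, block $b^*$ is a record, and the last $J$ records $b_1<\dots<b_J$ before it exist and have values at most $M_{b^*}+\xi$. Put $b_0:=-1$ and $b_{J+1}:=b^*$.

For $t\in\{1,\dots,6\}^J$, define a map $\Phi_t$ on $\mathcal A$ as follows. For each $j\le J$, lower the weight of the marked edge after block $b_j$ by $2\xi t_j\le\eta$, and keep all marks. Then $P$ remains the unique geodesic, with the same blocks. The new values are
$$M'_b=M_b+2\xi\sum_{j:\,b_j<b}t_j .$$
For $j\le J$, the index $b_j$ is the unique minimizer of $M'$ on $(b_{j-1},b^*]$. Indeed, earlier blocks of this range had larger values and receive the same shift. Later ones had values at least $M_{b_j}-\xi$ and receive at least $2\xi$ more.

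So the image determines $b_1,\dots,b_J$ one after the other. It also determines $t$, because
$$M'_{b_{j+1}}-M'_{b_j}\in[\,2\xi t_j-\xi,\ 2\xi t_j).$$
Hence the maps $\Phi_t$ are injective and have disjoint images. Each is piecewise a translation, and it multiplies the joint density of weights and marks by at least $e^{-J}$. Thus $6^Je^{-J}\,\mathrm P[\mathcal A]\le1$, so $\mathrm P[\mathcal A]\le n^{-6}$. A union bound over $z,u,v,b^*$ proves the claim.

*The decomposition.* Put $x:=\mathrm{dist}(z,u)$ and $f(i):=\mathrm{dist}(z,v_i)-\mathrm{dist}(u,v_i)$. The function $f$ is non-increasing with values in $[-x,x]$. A subpath on which $f$ is constant lies in $\mathcal T_z$.

Call the edge $v_iv_{i+1}$ *reversed* if $v_{i+1}$ is the parent of $v_i$ in $\mathcal T_z$. Across such an edge, $f$ drops by twice its weight. So at most $x/\eta$ marked edges are reversed. If $v_iv_{i+1}$ is not reversed, then
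$$f(i)=\min_{i'\le i}Y(i').\tag{5}$$
To see this, note first that $Y(i')\ge f(i')\ge f(i)$ for $i'\le i$. Conversely, let the geodesic from $z$ to $v_i$ first meet $P$ in $v_{i'}$. By uniqueness it follows $P$ from there, so $i'\le i$ and $f(i)=Y(i')$.

Call a block *regular* if it lies between two marked edges that are not reversed. All but $2+2x/\eta$ blocks are regular. By (5), regular records have values in $[-x,x]$, so there are at most $J(1+2x/\xi)$ of them. For every other regular block, (5) shows that $f$ is constant on the block together with the preceding marked edge.

Now cut out the irregular blocks, the regular records, and the marked edges preceding them. What remains are paths in $\mathcal T_z$, and the number of pieces is as claimed. $\square$

### 4.2 Selecting the Shortcuts.

Given $U\subseteq V$ and a set of shortcuts, call a subpath of a geodesic *$U$-covered* if any two nodes of $U$ on it are joined by a shortest path of at most two shortcuts.

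**Lemma 7** *Suppose that the conclusion of Lemma 6 holds for $\delta$. For every $U\subseteq V$, every integer $k\ge1$ and every $L\ge\max\{1,\mathcal L\}$, there are $\mathcal O(k|U|^{1+1/k}\log n)$ shortcuts such that every geodesic splits into $\mathcal O(k(L/\delta)^{1-1/k}\log^2n)$ pieces, each of which is a single edge, $\delta$-light, or $U$-covered.*

**Proof:** Thorup and Zwick [19] show that every finite metric space $U$ has subsets $U=A_0\supseteq\dots\supseteq A_k=\emptyset$ whose *clusters*
$$C(z):=\{v\in U:\mathrm{dist}(v,z)<\mathrm{dist}(v,A_{i+1})\},\qquad z\in A_i\setminus A_{i+1},$$
have total size $\mathcal O(k|U|^{1+1/k})$. Here $\mathrm{dist}(v,\emptyset)=\infty$.

For each $z$, pick a node of $\mathcal T_z$ whose removal leaves at most half of $C(z)$ in each component. Join it to all of $C(z)$ by shortcuts, and recurse in the components. This takes $\mathcal O(|C(z)|\log n)$ shortcuts. Afterwards any two nodes of $C(z)$ are joined to a common node on their tree path.

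Put $q:=(L/\delta)^{1/k}$, $\rho_i:=\delta q^i$, $r_0:=0$, and $r_{i+1}:=r_i+2\rho_{i+1}$. Note that $r_i\le2k\rho_i$. We process a geodesic in rounds, starting at its first node $u\in U$.

Let $i$ be minimal with $\mathrm{dist}(u,A_{i+1})>r_{i+1}$. Then some $z\in A_i\setminus A_{i+1}$ has $\mathrm{dist}(u,z)\le r_i$. Take the maximal subpath that starts at $u$ and weighs at most $\rho_{i+1}$. Each $v\in U$ on it belongs to $C(z)$, because
$$\mathrm{dist}(v,z)\le r_i+\rho_{i+1}=r_{i+1}-\rho_{i+1}<\mathrm{dist}(v,A_{i+1}).$$
Lemma 6 splits this subpath into $\mathcal O(kq^i\log^2n)$ pieces, and those in $\mathcal T_z$ are $U$-covered.

The next round starts at the next node of $U$ beyond the subpath. The stretch skipped consists of one edge and a subpath with at most one node of $U$, which is trivially covered. The two ends of the geodesic are treated likewise.

Every round but the last advances by more than $\delta q^{i+1}$. So the values $q^i$ add up to at most $L/(\delta q)+q^{k-1}=2(L/\delta)^{1-1/k}$. $\square$

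**Theorem 3** *For every connected undirected graph and all integers $d,k\ge1$, whp*
$$\mathrm{hop}_W=\mathcal O\big(k\,(dL)^{1-1/k}\log^3n\big)\quad\text{for some}\quad W=|V_{>d}|^2+\mathcal O(kn^{1+1/k}\log n),$$
*where $L:=\max\{1,\mathcal L\}$.*

**Proof:** Use Lemma 7 with $U=V$ and $\delta=1/(6d)$, and join all pairs of $V_{>d}$. In a $\delta$-light piece, jump from the first to the last node of $V_{>d}$. By Lemma 1, only $\mathcal O(\log n)$ edges of the piece remain. $\square$

## 5 Limits on Power Law Graphs

Fix $\beta>2$. We call a family of graphs *Web-like* with exponent $\beta$ if its members are (strongly) connected, have unweighted diameter $\mathcal O(\log n)$, and have $\Theta(nx^{1-\beta})$ nodes of degree at least $x$, for all $x\ge1$ up to a maximum degree of $\Theta(n^{1/(\beta-1)})$. Such graphs have $m=\mathcal O(n)$.

**Theorem 4**

*(a) Every Web-like family satisfies whp $\mathrm{hop}_W=\tilde{\mathcal O}(n^{1/(2\beta-2)})$ for some $W=\mathcal O(n)$. Every undirected one satisfies whp $\mathrm{hop}_W=\tilde{\mathcal O}(n^{1/(4\beta-4)})$ for some $W=\mathcal O(n\log n)$.*

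*(b) For all $\beta>2$ and $\sigma<1$ there are directed and undirected Web-like families with $\mathrm{hop}_{n^{1+\sigma}}=n^{\Omega(1)}$ whp.*

*(c) For every $0<\varepsilon<1$ and all sufficiently large $\beta$ there are directed and undirected Web-like families in which whp $\mathrm{hop}_{n^{1+\varepsilon/10}}$ is at least $n^{(1-\varepsilon)/(2\beta-2)}$ and $n^{(1-\varepsilon)/(4\beta-4)}$, respectively.*

**Proof:** (a) The first bound is (1) with $d=n^{1/(2\beta-2)}$.

For the second, put $T:=n^{1/(4\beta-4)}\log n$, $(d_1,d_2,d_3):=(T,T^{3/2},T^2)$, and $\delta_i:=1/(6d_i)$. Let $U_i$ consist of $V_{>d_i}$ and all nodes joined to it by a $\delta_i$-light path. Counting such paths from their last node in $V_{>d_i}$ gives
$$\mathbf E[|U_i|]\le\sum_{v\in V_{>d_i}}\Big(1+\deg(v)\sum_{\ell\ge1}d_i^{\ell-1}\delta_i^\ell\Big)=\mathcal O(nd_i^{1-\beta}).$$
By Markov's inequality, whp $|U_1|\le n^{3/4}$, $|U_2|\le n^{5/8}$, and $|U_3|\le n^{1/2}$. Apply Lemma 7 with $(U,k,\delta)=(U_1,3,\delta_2)$ and with $(U_2,2,\delta_3)$, and join all pairs of $U_3$. This takes $\mathcal O(n\log n)$ shortcuts. Each of the two applications splits a geodesic into $\tilde{\mathcal O}(T)$ pieces.

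A geodesic has at most $\mathcal L/\delta_1=\tilde{\mathcal O}(T)$ edges heavier than $\delta_1$. Between them lie $\tilde{\mathcal O}(T)$ pieces that are $\delta_1$-light. By Lemma 1, a $\delta_i$-light piece either has $\mathcal O(\log n)$ edges or lies entirely in $U_i$.

For $i=1$ and then $i=2$, refine the pieces of the latter kind by the partition that Lemma 7 gives for $U_i$. This adds $\tilde{\mathcal O}(T)$ pieces. Each resulting piece is a single edge, is spanned by two shortcuts, or is $\delta_{i+1}$-light. Finally, a piece inside $U_3$ is spanned by one shortcut.

(b), (c) Take a balanced binary tree with $N$ nodes, and attach $\lfloor(N/j)^{1/(\beta-1)}\rfloor$ new leaves to its $j$-th node. This is a Web-like graph with $\Theta(N)$ nodes. Join it by a bridge to a graph from Theorem 1 or 2 with $n_1$ nodes, degree bound $d$, and $L=C_0\log n_1$. In the directed case, use all new edges in both directions.

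If $n_1\le Nd^{1-\beta}$, then the union is Web-like and has $n=\Theta(N)$ nodes. The geodesics in its second part are unchanged. We apply the two theorems with budget $n_1^{2-\theta}$ for a small $\theta>0$.

For (b), choose $\theta$ with $(1-\theta)(2-\theta)>1+\sigma$. Put $n_1:=\lfloor N^{1-\theta}\rfloor$, and let $d$ be a sufficiently small power of $N$.

For (c), put $\theta:=\varepsilon/5$, $n_1:=\lfloor N^{1/2+\theta}\rfloor$, and $d:=\lfloor N^{(1/2-\theta)/(\beta-1)}\rfloor$. The budget exceeds $N^{1+\theta}$. The constant $c$ in the two theorems does not depend on $\beta$, so $dL\le n_1^c$ for large $\beta$. We obtain the lower bounds $d^{1-\theta}$ and $d^{1/2-\theta}$. These suffice because $(1-2\theta)^2>1-\varepsilon$. $\square$

## 6 Conclusions

We have determined how much source-independent shortcuts can gain over the $d\mathcal L$ term in the bound of [16], for budgets between $n^{3/2+\varepsilon}$ and $n^{2-\varepsilon}$ and for $d\mathcal L$ up to a small power of $n$. They gain only logarithmic factors on directed graphs, and a square root on undirected graphs.

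Two gaps remain. For undirected graphs and $\sigma\le1/2$ our exponents do not match. In particular, we do not know whether about $n^{4/3}$ shortcuts already give the square root. For power law graphs our exponents are tight only as $\beta$ grows, and the exact values for $2<\beta\le4$ are open. It would also be of interest to build the shortcuts of Section 4 in parallel with work close to their number.
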